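# A SQUARED LIKELIHOOD PRINCIPLE: THE STOCHASTIC EM ALGORITHM WITH SINGULAR FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The stationary distribution of the stochastic EM (SEM) algorithm is known to be asymptotically Gaussian, under conditions which include an invertible Fisher information. We determine it whatever the rank of the information. The model is correctly specified and locally identifiable, and its complete data form an analytic, possibly curved, exponential family with a regular M-step. Restarts keep the algorithm in a compact part of the basin of attraction of the true value. In the directions where the information vanishes, the stationary distribution follows the *square* of the profile likelihood. In the other directions it is Gaussian around the profile maximizer. For almost every sample, this description is accurate to $o(N^{-1/2})$, where $N$ is the sample size. We also give an approximation in total variation, with a polynomial rate. Neither contraction nor tightness is assumed.

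*Keywords*: STOCHASTIC EM; STATIONARY DISTRIBUTION; SINGULAR INFORMATION; PROFILE LIKELIHOOD; MIXTURE MODEL

## 1. Introduction

The SEM algorithm alternates a simulation of the missing data with a maximization of the completed likelihood. Its iterates form a Markov chain, and its output is the stationary distribution of this chain. Theorem 1 of Celeux, Diebolt (1988) (CD88) states that this distribution is asymptotically Gaussian around the maximum likelihood (ML) estimate, at the scale $N^{-1/2}$. The assumptions of that theorem force the Fisher information to be invertible. They exclude, for instance, a mixture two of whose components coincide.

This article removes the condition on the information, for locally identifiable models with analytic exponential complete data. Section 2 presents the model and the algorithm. Subsection 3.1 reviews the known results and Subsection 3.2 states ours. Sections 4 and 5 provide the two tools, a normal form of the likelihood and a stability result for nearly reversible chains. The theorems are proved in Section 6. Section 7 applies them to mixtures and computes a non-Gaussian limit.

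## 2. Presentation of the model and of the algorithm

### 2.1. *The model*

The complete data $y_1,\dots,y_N$ are i.i.d. on a standard Borel space, with density $g(y;\phi_0)$. Only the $x_i=\Pi(y_i)$ are observed. The parameter $\phi$ ranges over an open subset of $\mathbb R^p$. We write $f(x;\phi)$ for the density of $x$ and $k(y|x;\phi)$ for the conditional density. Bold letters refer to the whole sample, and $E$ is the expectation under $\phi_0$.

As in Delyon, Lavielle, Moulines (1999), the complete data follow a curved exponential family:
$$g(y;\phi)=g(y;\phi_0)\exp\{\eta(\phi)\cdot S(y)-a(\phi)\},\qquad S(y)\in\mathbb R^d .$$
We normalize so that $\eta(\phi_0)=0$ and $ES=0$, and exclude the trivial case where $S$ is a function of $x$. Put
$$\rho(\phi,x)=\frac{f(x;\phi)}{f(x;\phi_0)},\qquad L_N(\phi)=\frac1N\sum_{i=1}^N\log\rho(\phi,x_i),\qquad K(\phi)=-E\log\rho(\phi,x).$$
The Fisher information matrices of $y$ and of $x$ at $\phi_0$ are denoted $I_c$ and $I_o$.

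### 2.2. *The SEM algorithm*

Let $\hat\phi(s)$ maximize $\eta(\phi)\cdot s-a(\phi)$. We describe SEM through the sufficient statistic $s$, which is kept in a compact window $G\subset\mathbb R^d$. The iteration $s\to s'$ is:

*S-step:* draw $\mathbf y$ from $\mathbf k(\mathbf y|\mathbf x;\hat\phi(s))$ and put $s'=s(\mathbf y)=N^{-1}\sum S(y_i)$. If $s'\notin G$, replace it by a draw from a restart distribution on $G$.

*M-step:* the new estimate is $\hat\phi(s')$.

Restarts are also used in CD88. Here the restart distribution is arbitrary, and may depend on $s$ and on the data. The limiting EM operator is $T(s)=E\{E_{\hat\phi(s)}(S|x)\}$.

## 3. Convergence properties of SEM

### 3.1. *Known results*

CD88 assume that the sample EM operator contracts towards the ML estimate $\phi_N$, and that its Jacobian at $\phi_N$ tends to a matrix $r$ with $\|r\|<1$ (their (A1)-(A3)). Since $r=\mathrm{Id}-I_c^{-1}I_o$ (Dempster, Laird, Rubin (1977)), $I_o$ must then be invertible. Diebolt, Celeux (1993) treat mixing proportions in detail.

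The closest general result is that of Nielsen (2000). For smooth models with invertible $I_o$, he approximates the rescaled chain by a Gaussian autoregression, and obtains the Gaussian stationary limit under a tightness condition. Kim (2026) carries this limit over to approximate imputation. When $I_o$ is singular, the autoregression has a unit root and no stationary distribution.

Singular problems have been studied for neighbouring algorithms. Dwivedi et al. (2020) obtain slow rates for EM in over-fitted mixtures. Kamatani (2011) finds a diffusion limit for data augmentation in such a mixture; there the stationary distribution is known beforehand, since it is the posterior. Zhang, Mao, Mukherjee (2026) prove non-Gaussian stationary limits for stochastic gradient descent at flat minima, following Chen, Mou, Maguluri (2022). These works do not give the stationary distribution of SEM.

### 3.2. *Results for an arbitrary information matrix*

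*Notation and assumptions about the model:*

(H1) $\eta$ is real analytic near $\phi_0$, and $E\exp(c|S|)<\infty$ for some $c>0$.

(H2) $I_c$ is positive definite. The maximizer $\hat\phi(s)$ exists for $s$ near 0 and is continuous at 0, with $\hat\phi(0)=\phi_0$.

(H3) $K(\phi)>0$ for all $\phi\ne\phi_0$ near $\phi_0$ (local identifiability).

We choose linear coordinates in which $I_c=\mathrm{Id}$ and $I_c-I_o=\mathrm{diag}(r_1,\dots,r_p)$. The $r_i\in[0,1]$ are the fractions of missing information. Write $\phi=(\alpha,\beta)$, where $\alpha$ collects the coordinates with $r_i<1$ and $\beta$ those with $r_i=1$. Either block may be empty.

Fix a sufficiently small $\delta>0$. For $|\beta-\beta_0|\le\delta$, let $\alpha_N(\beta)$ maximize $L_N(\cdot,\beta)$ over $|\alpha-\alpha_0|\le\delta$. The profile loglikelihood is $\bar L_N(\beta)=L_N(\alpha_N(\beta),\beta)$.

*Notation and assumptions about the window:*

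A compact neighbourhood $G$ of 0, on which $\hat\phi$ is defined and measurable, is *admissible* if

- $E_{\hat\phi(s)}(S|x)$ is a.s. continuous on $G$, and $E\sup_{s\in G}E_{\hat\phi(s)}(|S|^2|x)<\infty$;
- $T$ maps $G$ into its interior, and $T^j(s)\to0$ for every $s\in G$.

Under (H1)-(H3), admissible windows always exist (Lemma 5).

**Theorem 1**

*Suppose that (H1)-(H3) hold and that $G$ is admissible. There is $c>0$ such that, for almost every sample and all large $N$, the following holds. The SEM chain is uniformly ergodic, with stationary distribution $\psi_N$. One can construct on a common probability space*

- *$X_N=\hat\phi(s)$, where $s$ has distribution $\psi_N$,*
- *$Y_N$, with density proportional to $\exp\{2N\bar L_N(\beta)\}$ on $|\beta-\beta_0|\le\delta$,*
- *$\xi$, centred Gaussian with variance $\mathrm{diag}\{r_i/(1-r_i^2):r_i<1\}$ and independent of $Y_N$,*

*in such a way that*
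$$P\Big\{\big|X_N-\big(\alpha_N(Y_N)+N^{-1/2}\xi,\;Y_N\big)\big|>N^{-1/2-c}\Big\}\le N^{-c}.$$

**Corollary**

*Under the same assumptions, the following holds for almost every sample.*

*(i) If $I_o$ is invertible, $N^{1/2}(X_N-\phi_N)$ converges in law to $\xi$, where $\phi_N$ is the local ML estimate. The Prokhorov distance is at most $N^{-c}$ for large $N$.*

*(ii) If $I_o$ is singular, $\sup_\phi P(|X_N-\phi|\le vN^{-1/2})\to0$ for every $v>0$.*

*Remarks:*

(i) Part (i) is the conclusion of Theorem 1 of CD88, with a rate. By part (ii), that conclusion fails for every centring as soon as $I_o$ is singular. Theorem 1 covers both cases, whatever the order and the shape of the degeneracy.

(ii) A posterior density contains the likelihood to the power 1. In the degenerate directions SEM raises it to the power 2.

Theorem 1 rests on a stronger approximation, which also applies to discrete missing data. By Lemma 3, there is $\gamma\in(0,1]$ such that, near $\phi_0$,
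$$|\phi-\phi_0|\le CK(\phi)^{\gamma/2}.\tag{3.2.1}$$
If $I_o$ is invertible, we can take $\gamma=1$.

**Theorem 2**

*Make the assumptions of Theorem 1, and let $\gamma\in(0,1]$ satisfy (3.2.1). Let $O$ be a sufficiently small neighbourhood of 0. Let $\pi_N$ be the law of $s(\mathbf y)$ when the completed sample $\mathbf y$ has density proportional to*
$$\mathbf f\big(\mathbf x;\hat\phi(s(\mathbf y))\big)^2\;\mathbf k\big(\mathbf y|\mathbf x;\hat\phi(s(\mathbf y))\big)\;1\{s(\mathbf y)\in O\}.$$
*There is a constant $C$ such that, for almost every sample and all large $N$,*
$$\|\psi_N-\pi_N\|_{TV}\le(\log N)^C\,N^{-\gamma/2}.$$

*Remarks:*

(i) Like the theorem of CD88, these results are local. The window is fixed and contains only one fixed point of $T$.

(ii) Nielsen (2000) does not need an exponential family, so his theorem is not contained in ours. We do not treat misspecified or unidentifiable models, and we do not claim that the rates are optimal.

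## 4. The SEM chain near the true value

Constants $c,C>0$ depend neither on $N$ nor on the sample, and may change from line to line. Statements are meant for large $N$. The sign $\asymp$ denotes two-sided bounds with such constants. We put
$$\ell=\log N,\qquad M=(\log\log N)^{1/2},\qquad\varepsilon_N=MN^{-1/2}.$$
A quantity is *negligible* if it is $O(N^{-j})$ for every $j$.

### 4.1. *The transition kernel*

After a linear change of $S$ and $\eta$, we have $S=(S_1,S_2)$ and $\eta=(\eta_1,\eta_2)$, where $S_2$ is a function of $x$, $S_1\in\mathbb R^n$ and $E\,\mathrm{Cov}(S_1|x)=\mathrm{Id}$. Let $\bar S_2$ be the sample mean of $S_2$. Restarts aside, the state is $s=(z,\bar S_2)$, and we identify it with $z$. Put
$$\lambda(\theta,x)=\log E(e^{\theta\cdot S_1}|x),\qquad\Lambda_N(\theta)=N^{-1}\textstyle\sum_i\lambda(\theta,x_i).$$
The index $\infty$ will mean that $\Lambda_N,L_N,\bar S_2$ are replaced by $E\lambda,-K,0$.

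The derivatives of order $j$ of $\lambda$ are conditional cumulants. For $|\theta|\le v$, their squares are at most $C_jE(|S|^{2j}e^{v|S|}|x)\,E(e^{v|S|}|x)$. By (H1), a single small $v$ makes this integrable for all $j$. Moreover $\log\rho=\lambda(\eta_1,x)+\eta_2\cdot S_2-a$. Thus $\lambda(\cdot,x)$ and $\log\rho(\cdot,x)$ are square integrable random elements of the Sobolev spaces of all orders on fixed balls.

Such elements of a Hilbert space obey the law of the iterated logarithm (Ledoux, Talagrand (1991), Chapter 8). By the Sobolev embedding, almost surely, for every $j$ and all large $N$,
$$\|\Lambda_N-\Lambda_\infty\|_{C^j}+\|L_N+K\|_{C^j}+|\bar S_2|\le C_j\varepsilon_N.\tag{4.1.1}$$
We fix a sample for which this, and the other almost sure statements below, hold.

Since $\nabla^2a(\phi_0)=I_c$, (H2) and the implicit function theorem show that $\hat\phi$ is analytic near 0. The function $H(s)=\max_\phi\{\eta(\phi)\cdot s-a(\phi)\}$ is convex and analytic there, with gradient $\eta\circ\hat\phi$. Define
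$$\hat\phi_N(z)=\hat\phi(z,\bar S_2),\quad H_N(z)=H(z,\bar S_2),\quad\theta_N=\nabla H_N,\quad T_N=\nabla\Lambda_N\circ\theta_N,\quad R(z)=\sqrt N\,|z-T_Nz|.$$
The Legendre transform $\Lambda_N^*$ is smooth on a fixed ball around 0, with Hessian close to $\mathrm{Id}$. By (4.1.1), the functions $\hat\phi_N,H_N,T_N,\Lambda_N^*$ are within $O(\varepsilon_N)$ of their limits in every $C^j$ norm.

We work in a sufficiently small closed ball $B$ centred at 0. For $z,z'\in B$, let
$$J_N(z,z')=\Lambda_N^*(z')-\theta_N(z)\cdot z'+\Lambda_N(\theta_N(z))\asymp|z'-T_Nz|^2 .$$
The equivalence holds because $J_N$ is the remainder of the first-order expansion of $\Lambda^*_N$ at $T_Nz$.

Let $P_N^0$ be the law of $N^{-1}\sum S_1(y_i)$ given $\mathbf x$ under $\phi_0$, and let $m_N=e^{N\Lambda_N^*}P_N^0$. The kernel $P_N$ of the S-step, before any restart, is an exponential tilt of $P_N^0$. On $B$ it reads
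$$P_N(z,dz')=e^{-NJ_N(z,z')}\,m_N(dz').$$
It has mean $T_Nz$ and variance $O(1/N)$. Since $\nabla^2\Lambda_N$ is bounded, Chernoff's bound gives
$$P_N(z,\{|z'-T_Nz|\ge v\})\le2n\,e^{-cNv^2},\qquad0\le v\le1.\tag{4.1.2}$$

The measure $\pi_N$ of Theorem 2 is proportional, on $O$, to $e^{-NW_N}m_N$, where
$$W_N(z)=-2L_N(\hat\phi_N(z))+J_N(z,z).$$
From the definitions,
$$L_N(\hat\phi_N(z))=\Lambda_N(\theta_N(z))+H_N(z)-\theta_N(z)\cdot z.\tag{4.1.3}$$
Differentiating, we obtain
$$\nabla W_N(z)=\nabla\Lambda_N^*(z)-\nabla\Lambda_N^*(T_Nz)+\nabla^2H_N(z)(z-T_Nz)=O(|z-T_Nz|).\tag{4.1.4}$$
Both formulae also hold for $N=\infty$.

The defect of detailed balance of $P_N$ with respect to $e^{-NW_N}m_N$ is
$$\sigma(z,z')=N\{W_N(z')+J_N(z',z)-W_N(z)-J_N(z,z')\}.$$

**Lemma 1**

*For $z,z'\in B$, we have $|\sigma(z,z')|\le CN|z-z'|^3$ and*
$$NJ_N(z,z')+NJ_N(z',z)-\sigma(z,z')\ge c\{N|z-z'|^2+R(z)^2+R(z')^2\}.$$

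*Proof:* By (4.1.3),
$$W_N(z)+J_N(z,z')=\Lambda_N^*(z)+\Lambda_N^*(z')-2H_N(z)-\theta_N(z)\cdot(z'-z).$$
Hence
$$\sigma/N=\{\nabla H_N(z)+\nabla H_N(z')\}\cdot(z'-z)-2\{H_N(z')-H_N(z)\}.$$
This is twice the error of the trapezoidal rule, which gives the first bound.

Put $e=z'-T_Nz$ and $e'=z-T_Nz'$, so that $e-e'=z'-z+T_Nz'-T_Nz$. On $B$, the Jacobian of $T_N$ is within $1/2$ of the positive semidefinite matrix $\nabla^2H_\infty(0)$. Therefore $|z-z'|\le2|e-e'|$. It follows that $|z-z'|$, $|z-T_Nz|$ and $|z'-T_Nz'|$ are all at most $3(|e|+|e'|)$. Finally $J_N(z,z')+J_N(z',z)\asymp|e|^2+|e'|^2$, and $\sigma$ is absorbed when $B$ is small. ∎

If $H$ is quadratic, then $\sigma=0$. The squared likelihood is then the analogue of the squared sampling density which is stationary for a random walk with a Gaussian kernel on a point cloud (Coifman, Lafon (2006)).

The measure $m_N$ may be atomic. To smooth it, tile $\mathbb R^n$ with cubes of side $\delta_N=N^{-1/2-1/(4n)}$, one of which, $Q_0$, is centred at 0. Put
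$$\tilde m_N(dz)=(N/2\pi)^{n/2}\{\det\nabla^2\Lambda_N^*(z)\}^{1/2}dz.$$

**Lemma 2**

*Uniformly over the cubes $Q$ which meet $B$, $m_N(Q)=\tilde m_N(Q)\{1+O(N^{-c})\}$. In particular $m_N(B)\le CN^{n/2}$.*

*Proof:* Let $z$ be the centre of $Q$. Tilt the conditional law of each $S_1(y_i)$ by $\nabla\Lambda_N^*(z)$, and let $P'$ be the resulting law of their mean. On $Q$ we have $dm_N/dP'=\exp O(N\delta_N^2)$.

The law $P'$ has mean $z$ and variance $\{N\nabla^2\Lambda_N^*(z)\}^{-1}$. By the law of large numbers, the third absolute moments of the summands have a bounded average, uniformly in $z$. The Berry-Esseen bound over convex sets (Bentkus (2005)) shows that $P'(Q)$ is within $O(N^{-1/2})$ of the corresponding Gaussian probability. The latter equals $\tilde m_N(Q)\{1+O(N^{-c})\}$, which is of order $N^{-1/4}$. ∎

### 4.2. *A normal form*

We use resolution of singularities, as Watanabe (2009) does for Bayesian asymptotics. Lemma 4 adapts his standard form of the loglikelihood to $W_N$.

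**Theorem** (Hironaka (1964); see Atiyah (1970))

*Let $\chi\not\equiv0$ be real analytic near $0\in\mathbb R^n$, with $\chi(0)=0$. There is a proper analytic map from an $n$-dimensional manifold to a neighbourhood of 0, which is an isomorphism over $\{\chi\neq0\}$, with the following property. At each point over $\{\chi=0\}$ there are centred coordinates in which $\chi$ and the Jacobian are monomials times nonvanishing analytic functions.*

Suppose that $\chi\ge0$ and that 0 is an isolated zero. Cover the compact fibre over 0 by finitely many coordinate cubes, split them into orthants and rescale. This gives finitely many analytic *charts* $Z:[0,1]^n\to\mathbb R^n$. They are injective on the open cube, their images cover a neighbourhood of 0, and
$$Z(0)=0,\qquad\chi(Z(u))\asymp u^{2k},\qquad|\det DZ(u)|\asymp u^\nu,$$
with multi-indices $k\ne0$ and $\nu$. Each coordinate cube may be shrunk at will before the finite subcover is chosen.

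We also use the following *division rule*. Let $F$ be smooth on $[0,1]^n$, with values in a Banach space. Suppose that $\partial_i^jF=0$ on $\{u_i=0\}$ whenever $j<k_i$. Taylor's formula with integral remainder, applied in each variable, gives $F=u^k\tilde F$, with $\tilde F$ smooth and $\|\tilde F\|_{C^1}\le C\|F\|_{C^{|k|+1}}$. The hypothesis holds if $F=O(u^k)$, even in a weaker norm. If $F=O(u^{k'})$ for a real multi-index $k'\ge0$, it holds with $k=\lceil k'\rceil$.

**Lemma 3**

*Near $\phi_0$, $K\asymp\|\rho-1\|_2^2$ and $\|\log\rho\|_2^2\le CK$, where the norms are taken under $\phi_0$. Moreover (3.2.1) holds for some $\gamma\in(0,1]$.*

*Proof:* By (H1), $\phi\mapsto\rho(\phi,\cdot)=E(e^{\eta\cdot S-a}|x)$ is analytic with values in $L^4$, and $\|1/\rho\|_2$ is bounded. So $\|\rho-1\|_2^2$ is analytic, and its zero at $\phi_0$ is isolated by (H3). In its charts, the division rule in $L^4$ gives $\|\rho-1\|_4\le C\|\rho-1\|_2$.

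Both $\rho-1-\log\rho$ and $(\log\rho)^2$ are at most $(\rho-1)^2/\rho$. Hence $K$ and $\|\log\rho\|_2^2$ are at most $C\|\rho-1\|_2^2$. Conversely, $\|\sqrt\rho-1\|_2^2\le K$, so that
$$\|\rho-1\|_2^2\le\|\sqrt\rho-1\|_2\,\|\sqrt\rho+1\|_4\,\|\rho-1\|_4\le CK^{1/2}\|\rho-1\|_2 .$$
Finally, a nonnegative analytic function locally dominates a power of the distance to its zero set (Łojasiewicz (1959)). This gives (3.2.1). ∎

The function $W_\infty$ is smooth but need not be analytic. We therefore resolve the analytic function
$$\chi(z)=\|\rho(\phi,\cdot)-1\|_2^2+|z-E_\phi S_1|^2,\qquad\phi=\hat\phi_\infty(z).$$
We have $E_\phi S_1-T_\infty z=E\{(\rho-1)\nabla\lambda(\eta_1(\phi),x)\}=O(K^{1/2})$. Also $|z|\le|z-E_\phi S_1|+C|\phi-\phi_0|$. Consequently
$$\chi\asymp K(\hat\phi_\infty(z))+|z-T_\infty z|^2\asymp W_\infty,\qquad|z|\le CW_\infty(z)^{\gamma/2}.\tag{4.2.1}$$
In particular 0 is the only zero of $\chi$ in $B$. Let $Z_1,\dots,Z_{n_0}$ be charts for $\chi$, with images $B_1,\dots,B_{n_0}\subset B$. Their union $B_0$ is a compact neighbourhood of 0. In a given chart, put
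$$t=\sqrt N\,u^k,\qquad D_i=u_i\,\partial/\partial u_i,\qquad V=NW_N\circ Z .$$

**Lemma 4**

*The charts can be chosen, independently of $N$, so that in each of them:*

*(i) $ct^2-CM^2\le V\le C(t^2+M^2)$;*

*(ii) $D_iV\ge ct^2$ if $k_i\ge1$ and $t\ge C_0M$, for some constant $C_0$;*

*(iii) $|D_iZ|\le C(t/\sqrt N)^\gamma$ for all $i$.*

*Proof:* By (4.2.1) and the division rule, $W_\infty\circ Z=u^{2k}\omega$ with $\omega$ smooth and positive. Shrinking the coordinate cubes, we may assume $|D_i\omega|\le\omega$. Then
$$D_i(W_\infty\circ Z)\ge W_\infty\circ Z\qquad\text{if }k_i\ge1.\tag{4.2.2}$$

Write $O_1(v)$ for a function whose $C^1$ norm is at most $Cv$. Since $\hat\phi_N=\hat\phi_\infty+O_1(\varepsilon_N)$, Taylor's formula and (4.1.1) give
$$L_N(\hat\phi_N)=-K(\hat\phi_\infty)+(L_N+K)(\hat\phi_\infty)+\nabla K(\hat\phi_\infty)\cdot O_1(\varepsilon_N)+O_1(\varepsilon_N^2).$$
Next, $J_N(z,z)$ is a quadratic form in $z-T_Nz$, with matrix $\int_0^1(1-v)\nabla^2\Lambda_N^*(T_Nz+v(z-T_Nz))\,dv$. Hence
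$$J_N(z,z)=J_\infty(z,z)+(z-T_\infty z)\cdot O_1(\varepsilon_N)+O_1(\varepsilon_N^2).$$

As $K$ is smooth and nonnegative, $|\nabla K|\le CK^{1/2}$. In the chart, $\nabla K(\hat\phi_\infty)$ and $z-T_\infty z$ are therefore $O(u^k)$, so they equal $u^k$ times smooth functions.

By Lemma 3, $\log\rho(\hat\phi_\infty(Z(u)),x)$ is $O(u^k)$ in $L^2$. Its derivatives $\partial_i^j$, $j<k_i$, thus vanish a.s. at each point of the face $\{u_i=0\}$. By continuity, for almost every $x$ they vanish on the whole face. The division rule and (4.1.1) give $(L_N+K)(\hat\phi_\infty(Z(u)))=u^kO_1(\varepsilon_N)$.

Altogether,
$$V=t^2\omega+t\,O_1(M)+O_1(M^2).$$
Since $D_it=k_it$, this formula and (4.2.2) give (i) and (ii). By (4.2.1), $Z=O(u^{\gamma k})$. So $Z$ is $u^{\lceil\gamma k\rceil}$ times a smooth function, which gives (iii). ∎

**Lemma 5**

*The only fixed point of $T_\infty$ in $B_0$ is 0. For small $w>0$, the open set $U=\{z\in B:W_\infty(z)<w\}$ satisfies $T_\infty(\bar U)\subset U$. For small $v>0$, the window $\bar U\times\{|s_2|\le v\}$ is admissible.*

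*Proof:* By (4.2.2), $W_\infty$ has no critical point in $B_0\setminus\{0\}$. The first assertion follows from (4.1.4).

Put $l=L_\infty\circ\hat\phi_\infty$ and $z'=T_\infty z$. By (4.1.3) and the convexity of $H_\infty$,
$$l(z')-J_\infty(z',z')=H_\infty(z')-\Lambda_\infty^*(z')\ge H_\infty(z)+\theta_\infty(z)\cdot(z'-z)-\Lambda_\infty^*(z')=l(z).$$
Hence $W_\infty(z')\le-2l(z)=W_\infty(z)-J_\infty(z,z)$. So $W_\infty$ is a strict Lyapunov function near 0. It follows that $T_\infty(\bar U)\subset U$, and that all orbits from $\bar U$ tend to 0.

The second component of $T$ is $ES_2=0$. By continuity, $T$ maps the window into $U\times\{0\}$ when $v$ is small. The moment and continuity conditions follow from the bounds of Subsection 4.1. ∎

For a finite measure $\mu$, write $\mathrm{Var}_\mu F=\inf_{v\in\mathbb R}\int(F-v)^2d\mu$.

**Lemma 6**

*Let $\mu$ be the restriction of $e^{-NW_N}\tilde m_N$ to one of $B_1,\dots,B_{n_0}$. For every $F\in C^1(B)$,*
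$$\mathrm{Var}_\mu F\le\ell^CN^{-\gamma}\int|\nabla F|^2d\mu .$$

*Proof:* Up to normalization and bounded factors, $\mu$ is the image of $u^\nu e^{-V}du$. We work with the latter measure, and put $t_0=2C_0M$.

On $\{t\le t_0\}$, Lemma 4(i) gives $e^{\pm V}\le\ell^C$. In the coordinates $v_i=\log u_i\le0$, this set is convex, and $u^\nu du$ has the log-concave density $\exp\sum(\nu_i+1)v_i$. The set contains $\{v_i\le-\ell\text{ for all }i\}$, so its mass is at least $N^{-C}$. The normalized measure therefore has $\int|v|^2\le C\ell^2$.

The Poincaré constant of a log-concave probability is at most a constant times its second moment (Kannan, Lovász, Simonovits (1995), Bobkov (1999)). With Lemma 4(iii), we obtain a function $F_0$, equal to $F\circ Z$ minus a constant, such that
$$\int_{t\le t_0}F_0^2\le\ell^CN^{-\gamma}\int|\nabla F|^2.\tag{4.2.3}$$

Now take $i$ with $k_i\ge1$. Let $F_1=\vartheta(t/t_0)F_0$, where $\vartheta$ is a fixed smooth function equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Along a line in the direction $v_i$, the density is proportional to $e^{-\Psi}$, with $\Psi=V-(\nu_i+1)v_i$. By Lemma 4(ii), $\Psi'\ge ct^2$ on the support of $F_1$.

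The integral of $(F_1^2e^{-\Psi})'$ over $v_i\le0$ is nonnegative. Hence $c\int t^2F_1^2\le2\int|F_1D_iF_1|$, and by the Cauchy-Schwarz inequality,
$$\int t^2F_1^2\le C\int t^{-2}(D_iF_1)^2\le CN^{-\gamma}\int|\nabla F|^2+C\int_{t\le t_0}F_0^2 .$$
The last step uses Lemma 4(iii), $\gamma\le1$, and $t\ge1$ on the support of $F_1$. Together with (4.2.3), this proves the lemma. ∎

## 5. Nearly reversible chains

Lemma 6 concerns each $B_j$ separately, and these sets might communicate only through narrow passages. We therefore need a perturbation bound which depends very weakly on the width of the passages. Its proof combines an energy estimate, of the kind known for invariant densities of diffusions (Bogachev, Röckner (1995)), with the level truncations of De Giorgi (1957).

Let $\pi$ be a probability on a space $U$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Consider a chain which moves according to a sub-Markov kernel $q(z,z')\pi(dz')$, with $q>0$, and otherwise stays put. Suppose that it has a bounded invariant probability density $h$. Double integrals are taken against $\pi\otimes\pi$. For a symmetric set $\Gamma\subset U\times U$, put
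$$\mathcal E(F)=\iint_\Gamma\{F(z)-F(z')\}^2q(z,z').$$

**Proposition**

*Let $0<\epsilon\le1\le\kappa$, $0<b\le1/2$ and $0\le\tau\le\epsilon^2b$. Assume:*

*(C1) $|\log\{q(z,z')/q(z',z)\}|\le\epsilon$ on $\Gamma$, and $\iint_{\Gamma^c}q^2\le\tau^2$;*

*(C2) $\pi=\pi^1+\dots+\pi^{n_0}$, where all the $\pi^j$ dominate a common measure of mass $b$;*

*(C3) $\sum_j\mathrm{Var}_{\pi^j}F\le\kappa\,\mathcal E(F)+\tau\|h\|^2$ whenever $0\le F\le h$.*

*Then $\int|h-1|\,d\pi\le C\epsilon\sqrt\kappa\,\log(1/b)$, where $C$ depends only on $n_0$.*

*Proof:* Put $\Delta=40\epsilon\sqrt\kappa$. We may assume that $\Delta\log(1/b)$ is smaller than a constant of our choice, and in particular that $\Delta\le1$. We abbreviate $h=h(z)$, $h'=h(z')$, $F'=F(z')$ and $q'=q(z',z)$. On $\Gamma$ we have $q'\le(1+2\epsilon)q\le3q$.

*Step 1: energy of truncations.* For $0\le t<t'\le\infty$, let $F=\min\{\max(h,t),t'\}-t$. Invariance gives $\iint h(F-F')q=0$. By (C1), the contribution of $\Gamma^c$ is at least $-\tau\|h\|^2$. Symmetrizing the rest, we get
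$$\iint_{\Gamma,\,h>h'}(hq-h'q')(F-F')\le\tau\|h\|^2 .$$
In this integral, $0\le F-F'\le h-h'$ and $hq-h'q'\ge(h-h'-2\epsilon h')q$. If $h-h'\ge4\epsilon h'$, the integrand is at least $\frac12(F-F')^2q$. In all cases it is at least $\{\frac12(F-F')^2-2\epsilon^2h'^2\}q$. Therefore
$$\mathcal E(F)\le8\tau\|h\|^2+16\epsilon^2\iint_{\Gamma'}h'^2q,\qquad\Gamma'=\Gamma\cap\{0<h-h'<4\epsilon h',\ F\ne F'\}.$$
Taking $F=h$ gives $\mathcal E(h)\le24\epsilon^2\|h\|^2$.

Now let $t>0$ and $t'=(1+\Delta)t$. On $\Gamma'$ we have $h>t$, $h'<t'\le2t$ and $h-h'<t'-t$. So $h$ or $h'$ lies in $(t,t')$, and
$$\mathcal E(F)\le8\tau\|h\|^2+256\,\epsilon^2t^2\,\pi(t<h<t').\tag{5.1}$$

*Step 2: medians.* Let $h_j$ be a median of $h$ under $\pi^j$. Let $h^+$ and $h^-$ be the largest and the smallest of the $h_j$. A median is within one standard deviation of the mean, so (C3) gives
$$\sum_j\int(h-h_j)^2d\pi^j\le50\kappa\epsilon^2\|h\|^2\le\Delta^2\|h\|^2/4.\tag{5.2}$$
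In particular $\|h\|\le2h^+$.

*Step 3: the medians are close.* Consider a band $(t,t')$ with $t'=(1+\Delta)t$ and $\max(h^-,h^+/2)\le t<t'\le h^+$. Put
$$p_0=\pi(t<h<t'),\qquad p_1=\sum_j\min\{\pi^j(h\le t),\pi^j(h\ge t')\}.$$
For the piece with median $h^+$, the minimum is $\pi^j(h\le t)$. For the piece with median $h^-$, it is $\pi^j(h\ge t')$. Hence $p_0+p_1\ge b$, by (C2).

For the truncation $F$ associated with the band, $\sum_j\mathrm{Var}_{\pi^j}F\ge t^2\Delta^2p_1/2$. Using (C3), (5.1) and $\|h\|\le4t$, we find
$$800p_1\le256p_0+144b\le400p_0+144p_1 .$$
Thus $p_0\ge p_1$ and $p_0\ge b/2$.

Some $\pi^j$ gives the band a mass at least $p_0/n_0$. Across the band, one of the two monotone functions $\pi^j(h\le\cdot)$ and $\pi^j(h\ge\cdot)$ therefore changes by a factor at least $1+1/n_0$, and its larger value lies in $[b/(2n_0),1]$. There are $2n_0$ such functions in all. So there are at most $C\log(1/b)$ disjoint bands of this kind.

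It follows that $h^-\ge h^+\{1-C\Delta\log(1/b)\}$. By (5.2), $\|h-h^+\|\le Ch^+\Delta\log(1/b)$. Since $\int h\,d\pi=1$, the result follows. ∎

## 6. Proofs of the theorems

### 6.1. *Proof of Theorem 2*

Take $U$ as in Lemma 5, so small that $\bar U$ is interior to $B_0$ and $\bar U\times\{0\}$ is interior to $G$. With $\mathcal Z=\int_Ue^{-NW_N}dm_N$, put
$$\pi=\mathcal Z^{-1}e^{-NW_N}m_N\ \text{ on }U,\qquad\tilde\pi=\mathcal Z^{-1}e^{-NW_N}\tilde m_N\ \text{ on }B .$$
The letter $\tau$ denotes negligible quantities.

*Step 1: the reference measure.* Call a cube *good* if it meets $\{z\in B_0:R(z)\le\ell\}$. By Lemma 5, the good cubes lie within $o(1)$ of 0. On a good cube, $R\le\ell+1$, and $NW_N$ varies by $O(N^{-c})$ by (4.1.4). Lemma 2 gives
$$\pi(Q)=\tilde\pi(Q)\{1+O(N^{-c})\}\qquad\text{for good }Q.\tag{6.1.1}$$

On $B$ we have
$$NW_N\ge cNW_\infty-CM^2.\tag{6.1.2}$$
This follows from Lemma 4(i) on $B_0$, and from uniform convergence elsewhere. The cube $Q_0$ is good, and $NW_N(0)\le CM^2$. Hence $N^{-C}\le\mathcal Z\le N^C$ and $\pi(Q_0)\ge N^{-C}$.

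By (6.1.2), the set $\{z\in B:NW_\infty\ge\ell^{3/2}\}$ has negligible mass under $e^{-NW_N}m_N$ and under $e^{-NW_N}\tilde m_N$. Outside this set, (4.2.1) gives
$$R(z)\le\ell,\qquad|z|\le N^{-c}.\tag{6.1.3}$$
In particular $\|\pi-\pi_N\|_{TV}$ is negligible.

*Step 2: an auxiliary chain.* Consider the chain on $U$ which follows $P_N$, but stays put when the proposal leaves $U$. By Lemma 5 and (4.1.2), there is $c_0>0$ such that
$$P_N(z,U^c)\le e^{-c_0N},\qquad z\in U.\tag{6.1.4}$$
For $z\in B$, the density of $P_N(z,\cdot)$ on $U$ with respect to $\pi$ is $q(z,z')=\mathcal Ze^{NW_N(z')-NJ_N(z,z')}$. For fixed $N$, it is bounded above and below. So the chain has an invariant law $h\pi$, with $h$ bounded, and
$$h(z')P_N(z',U)=\int h(z)q(z,z')\pi(dz).\tag{6.1.5}$$

We have $\log\{q(z,z')/q(z',z)\}=\sigma(z,z')$, and
$$q^2\,\pi(dz)\pi(dz')=\exp\{\sigma(z,z')-NJ_N(z,z')-NJ_N(z',z)\}\,m_N(dz)m_N(dz').$$
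The same identity holds with $\tilde\pi(dz)$ and $\tilde m_N(dz)$. By Lemmas 1 and 2,
$$\iint q^2\,1\big\{\max(\sqrt N|z-z'|,R(z),R(z'))>\ell\big\}\,(\pi+\tilde\pi)(dz)\,\pi(dz')\le\tau.\tag{6.1.6}$$
Thus (C1) holds with $\Gamma=\{\sqrt N|z-z'|\le3\ell\}$ and $\epsilon=C\ell^3N^{-1/2}$. Moreover, (6.1.4)-(6.1.6) give
$$\int_{R>\ell}h^2d\pi\le\tau\|h\|^2.\tag{6.1.7}$$

*Step 3: condition (C2).* On each cube $Q$ which meets $U$, let
$$\pi^j=\frac{\tilde\pi(Q\cap B_j)}{\sum_{i=1}^{n_0}\tilde\pi(Q\cap B_i)}\;\pi .$$
Then $\sum_j\pi^j=\pi$, and $\pi^j(Q)\le2\tilde\pi(Q\cap B_j)$ for good $Q$. The set $Z_j([0,c\delta_N]^n)$ lies in $Q_0$ and has volume at least $N^{-C}$. So $\pi^j\ge N^{-C}\pi$ on $Q_0$, and (C2) holds with $b=N^{-C}$.

*Step 4: condition (C3).* Let $0\le F\le h$, extended by 0 outside $U$. Put $\tilde F(z)=\int F(z')P_N(z,dz')$ for $z\in B$. For any constant $v$,
$$\nabla\tilde F(z)=N\,\nabla^2H_N(z)\int\{F(z')-v\}(z'-T_Nz)\,P_N(z,dz').$$
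Take $v=0$ and use (6.1.6). The integral of $|\nabla\tilde F|^2d\tilde\pi$ over the part of $B_0$ outside the good cubes is at most $\tau\|h\|^2$.

Next let $z$ and $\tilde z$ lie in the same good cube, and take $v=F(z)$. Then
$$|\tilde F(\tilde z)-F(z)|+N^{-1/2}|\nabla\tilde F(\tilde z)|\le C\int|F(z')-F(z)|\,\big(1+\sqrt N|z'-T_N\tilde z|\big)\,P_N(\tilde z,dz').$$
The weight in parentheses has a bounded second moment. We split the integral in two.

- If $\sqrt N|z'-z|\le3\ell$, then $z'\in U$. The gradient of $\log q(\cdot,z')$ on the cube is $O(\ell\sqrt N)$, so that $q(\tilde z,z')\le2q(z,z')$.
- Otherwise, both $\sqrt N|z'-\tilde z|$ and $\sqrt N|z'-T_N\tilde z|$ exceed $\ell$. We bound $|F(z')-F(z)|$ by $F(z')+F(z)$, and use (4.1.2) for the term $F(z)$.

The Cauchy-Schwarz inequality now gives
$$|\tilde F(\tilde z)-F(z)|^2+N^{-1}|\nabla\tilde F(\tilde z)|^2\le e_1(z)+e_2(\tilde z),\tag{6.1.8}$$
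where
$$e_1(z)=C\int_{(z,z')\in\Gamma}\{F(z')-F(z)\}^2q(z,z')\pi(dz')+\tau F(z)^2,$$
$$e_2(\tilde z)=CN\|h\|^2\int_{\sqrt N|z'-\tilde z|>\ell}q(\tilde z,z')^2\pi(dz').$$
By (6.1.6), $\int e_1d\pi+\int e_2d\tilde\pi\le C\mathcal E(F)+\tau\|h\|^2$.

Average (6.1.8) over $z$ in the cube under $\pi$, and integrate over $\tilde z$. By (6.1.1),
$$\int_{B_0}|\nabla\tilde F|^2d\tilde\pi\le CN\mathcal E(F)+\tau\|h\|^2 .$$
Lemma 6 provides constants $v_j$ such that
$$\int_{B_j}(\tilde F-v_j)^2d\tilde\pi\le\ell^CN^{1-\gamma}\mathcal E(F)+\tau\|h\|^2.\tag{6.1.9}$$
For good $Q$, average (6.1.8) over $\tilde z\in Q\cap B_j$, and integrate over $z$ under $\pi^j$. This yields
$$\int_Q(F-v_j)^2d\pi^j\le4\int_{Q\cap B_j}\{(\tilde F-v_j)^2+e_2\}\,d\tilde\pi+2\int_Qe_1\,d\pi .$$
So the integral of $(F-v_j)^2d\pi^j$ over the good cubes obeys a bound of the form (6.1.9).

This remains true if $v_j$ is replaced by the $\pi^j$-mean of $F$ on the good cubes, whose square is at most $\|h\|^2/b$. By (6.1.3) and (6.1.7), the other cubes then contribute at most $\tau\|h\|^2$. Hence (C3) holds with $\kappa=\ell^CN^{1-\gamma}$.

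Since $\tau$ is negligible, $\tau\le\epsilon^2b$. The Proposition gives
$$\|h\pi-\pi\|_{TV}\le\ell^CN^{-\gamma/2}.$$

*Step 5: return to SEM.* Let $\hat P$ be the SEM kernel on $G$, restarts included. By admissibility and the uniform law of large numbers, the mean of the proposal tends to $T(s)$ uniformly on $G$, and its variance is $O(1/N)$. Also, $T$ is continuous and $T(G)$ is interior to $G$. Hence, for fixed $j$, with probability tending to 1 uniformly in the starting point $s$, the first $j$ steps involve no restart and end within $o(1)$ of $T^j(s)$.

Every orbit of $T$ enters the interior of each of the small invariant windows of Lemma 5. By compactness, $T^j\to0$ uniformly on $G$. So for each small $v>0$ there is $j$ such that $\hat P^j(s,\cdot)$ gives mass at least $1/2$ to $\{(z,\bar S_2):|z|<v\}$, for all $s\in G$.

For $|z|,|z'|<v$ we have $J_N(z,z')\le Cv^2$. Moreover $m_N\ge P_N^0$ and $P_N^0(|z'|<v)\ge1/2$. The measures $\hat P^{j+1}(s,\cdot)$ therefore dominate a common measure of mass $e^{-CNv^2}/4$. This is Doeblin's condition, and it proves uniform ergodicity. With (6.1.4), it also gives
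$$\|\psi_N-h\pi\|_{TV}\le4e^{CNv^2}\|(h\pi)\hat P^{j+1}-h\pi\|_{TV}\le8(j+1)\,e^{CNv^2-c_0N}.$$
This is negligible for small $v$, which proves Theorem 2. ∎

### 6.2. *Proof of Theorem 1 and of the Corollary*

*Step 1: coordinates.* Let $A=D\hat\phi_\infty(0)=D\eta_1(\phi_0)^T$. Then $AA^T=I_c-I_o=\mathrm{diag}(r_i)$, and $\nabla^2H_\infty(0)=DT_\infty(0)=A^TA$. By (4.1.4),
$$\nabla^2W_\infty(0)=\mathrm{Id}-(A^TA)^2 .$$
The rows of $A$ are orthogonal. After a rotation and a relabelling of the coordinates of $z$, we have $(Az)_i=\sqrt{r_i}\,z_i$ whenever $r_i>0$.

Let $\zeta$ collect the coordinates of $z$ other than those with $r_i=1$. Let $\beta$ be the second block of $\hat\phi_N(z)$. The map $z\mapsto(\zeta,\beta)$ is a diffeomorphism on a fixed neighbourhood of 0, with Jacobian matrix $\mathrm{Id}+O(|z|+\varepsilon_N)$. In these coordinates, up to errors $O(|z|+\varepsilon_N)$:

- $\partial_\zeta^2W_N$ equals a positive definite diagonal matrix $\Omega$, with entries $1-r_i^2$ or 1;
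- the $\zeta$-derivative of the first block of $\hat\phi_N$ equals a matrix $A_1$, with $A_1\Omega^{-1}A_1^T=\mathrm{diag}\{r_i/(1-r_i^2):r_i<1\}$.

We restrict $(\zeta,\beta)$ to a small fixed product of balls, on which $W_N$ is uniformly strongly convex in $\zeta$ and $|\hat\phi_N-\phi_0|\le\delta$.

By Subsection 6.1, in particular (6.1.1) and (6.1.3), a draw from $\psi_N$ can be coupled with a draw from the normalized $\tilde\pi$, so that both fall in the same cube with probability $1-O(N^{-c})$. By (6.1.3), the smooth determinant factors can be dropped at a cost $O(N^{-c})$ in total variation. Since $\delta_N=N^{-1/2-1/(4n)}$, it suffices to study $\hat\phi_N(\zeta,\beta)$ when $(\zeta,\beta)$ has density proportional to $e^{-NW_N}$. The normalizing integral of this density is at least $N^{-C}$.

*Step 2: the profile of $W_N$.* We have $\nabla^2K(\phi_0)=\mathrm{diag}(1-r_i)$. So, for small $\delta$, $L_N$ is uniformly strongly concave in $\alpha$, and $\alpha_N(\beta)$ is interior and smooth, with bounded derivatives. Let
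$$\mathcal Y=\{\beta:N\bar L_N(\beta)\ge-\ell^2\}.$$
For $\beta\in\mathcal Y$, put $\phi^*=(\alpha_N(\beta),\beta)$ and $\Delta=|\nabla\bar L_N(\beta)|=|\nabla L_N(\phi^*)|$. By (4.1.1), $K(\phi^*)\le C\varepsilon_N$. By (3.2.1), $|\phi^*-\phi_0|\le N^{-c_1}$, where $c_1=\gamma/5$. In particular $\Delta=O(N^{-c_1})$.

We claim that the minimizer $\zeta_N(\beta)$ of $W_N(\cdot,\beta)$ is $O(N^{-c_1})$, and that
$$W_N(\zeta_N(\beta),\beta)=-2\bar L_N(\beta)+O(\Delta^2),\qquad\hat\phi_N(\zeta_N(\beta),\beta)=\phi^*+O(\Delta).\tag{6.2.1}$$

Indeed, let $z^*=\nabla\Lambda_N(\eta_1(\phi^*))$, which is $O(N^{-c_1})$. The function $\eta(\phi)\cdot(z^*,\bar S_2)-a(\phi)$ is uniformly strongly concave near $\phi_0$, and its gradient at $\phi^*$ is $\nabla L_N(\phi^*)$. So its maximizer $\hat\phi_N(z^*)$ equals $\phi^*+O(\Delta)$.

Let $z$ be the point with the same $\zeta$ as $z^*$ and with second coordinate $\beta$. Then $z=z^*+O(\Delta)$ and $\hat\phi_N(z)=\phi^*+O(\Delta)$, so that $T_Nz=z^*+O(\Delta)$. It follows that $J_N(z,z)=O(\Delta^2)$ and $L_N(\hat\phi_N(z))=\bar L_N(\beta)+O(\Delta^2)$. By (4.1.4), $\nabla W_N(z)=O(\Delta)$. Strong convexity in $\zeta$ proves the claim.

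*Step 3: the profile is flat.* A maximizer of $\bar L_N$ belongs to $\mathcal Y$, since $\bar L_N(\beta_0)\ge0$. It is therefore interior, and $\Delta=0$ there. By (6.2.1) and (6.1.2), $N\max\bar L_N\le CM^2$.

The Hessian of $\bar L_N$ is a Schur complement of $\nabla^2L_N$. Since the $\beta$-rows of $\nabla^2K(\phi_0)$ vanish, this Hessian is $O(N^{-c_1})$ on $|\beta-\beta_0|\le2N^{-c_1}$.

Start from $\beta\in\mathcal Y$ and move a distance $v=N^{-1/2+c_1/2}$ in the direction of the gradient. We get $\Delta v-CN^{-c_1}v^2\le2\ell^2/N$. Hence
$$\Delta\le C\ell^2N^{-1/2-c_1/2}\qquad\text{on }\mathcal Y.\tag{6.2.2}$$

*Step 4: conclusion.* Since $W_N(\zeta,\beta)\ge-2\bar L_N(\beta)$, the event $\beta\notin\mathcal Y$ is negligible. So is the event $Y_N\notin\mathcal Y$, because $N\bar L_N(\beta)\ge NL_N(\alpha_0,\beta)\ge-CM$ for $|\beta-\beta_0|\le N^{-1/2}$.

For $\beta\in\mathcal Y$, put $\xi'=\sqrt N(\zeta-\zeta_N(\beta))$. By strong convexity, the region $|\xi'|>\ell$ has negligible conditional mass. On $|\xi'|\le\ell$, (6.2.1) and (6.2.2) give
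$$NW_N(\zeta,\beta)=-2N\bar L_N(\beta)+\tfrac12\,\xi'^T\Omega\,\xi'+O(N^{-c}).$$
Thus the law of $(\beta,\xi')$ is within $O(N^{-c})$, in total variation, of the product of the law of $Y_N$ and of $\mathcal N(0,\Omega^{-1})$. On the same region, the first block of $\hat\phi_N(\zeta,\beta)$ is
$$\alpha_N(\beta)+N^{-1/2}A_1\xi'+O(N^{-1/2-c}).$$
A maximal coupling proves Theorem 1, after decreasing $c$.

Part (i) of the Corollary is the case where $\beta$ is empty. For part (ii), Step 3 shows that $N\bar L_N$ varies by $O(1)$ on any ball of radius $N^{-1/2+c_1/4}$ centred in $\mathcal Y$. So a ball of radius $O(N^{-1/2})$ which meets $\mathcal Y$ has probability $O(N^{-c_1/4})$ under the law of $Y_N$. A ball which misses $\mathcal Y$ has negligible probability. Theorem 1 transfers these bounds to $X_N$. ∎

## 7. Illustrations

### 7.1. *Mixtures with coinciding components*

Consider a finite mixture with known positive weights. The components are Poisson with unknown means, or multivariate Gaussian with unknown means and variance matrices. The complete data include the label. The statistic $S$ consists of the class indicators and of their products with the sufficient statistics of the components, after centring.

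Assumption (H1) is immediate. The M-step computes moments within each class, which gives (H2). These mixtures determine their mixing distribution (Titterington, Smith, Makov (1985)). Only finitely many parameter values give the same mixing distribution, so (H3) holds.

Theorems 1 and 2 therefore apply whatever the coincidences among the true components. As soon as two of them coincide, their scores are proportional and $I_o$ is singular. With unknown positive weights, the theorems apply when the true components are distinct; otherwise (H3) fails.

### 7.2. *An explicit non-Gaussian limit*

Fit an equal mixture of two Poisson distributions, with means $\alpha-\beta$ and $\alpha+\beta$, to a Poisson sample with mean $\alpha_0$. Here $I_c=\mathrm{Id}/\alpha_0$ and $(r_1,r_2)=(0,1)$, so that $\xi=0$. Put $v=|\alpha-\alpha_0|+\beta^2$ and
$$C_1(x)=\frac{x-\alpha_0}{\alpha_0},\qquad C_2(x)=\frac{(x-\alpha_0)^2-x}{\alpha_0^2}.$$
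These functions are centred and orthogonal, with variances $1/\alpha_0$ and $2/\alpha_0^2$. The ratio $\rho$ is even in $\beta$, and $\rho-1=(\alpha-\alpha_0)C_1+\beta^2C_2/2+O(v^2)$ in $L^4$. Denote sample means by bars. Expanding $K$ and $L_N+K$, and using (4.1.1), we obtain
$$L_N=(\alpha-\alpha_0)\bar C_1+\frac{\beta^2}2\bar C_2-\frac{(\alpha-\alpha_0)^2}{2\alpha_0}-\frac{\beta^4}{4\alpha_0^2}+O(v^3+\varepsilon_Nv^2).$$

In particular we can take $\gamma=1/2$, and the region $|\beta|>\ell N^{-1/4}$ is negligible for $Y_N$. On its complement, $\alpha_N(\beta)=\bar x+o(N^{-1/2})$, and the remainder is uniformly $o(1/N)$ along the profile.

By Theorem 1, the average of the two fitted means is $\bar x+o_P(N^{-1/2})$. Their half-difference, multiplied by $N^{1/4}$, has asymptotically the density proportional to
$$\exp\Big\{-\frac{(u^2-\Delta_N)^2}{2\alpha_0^2}\Big\},\qquad\Delta_N=N^{-1/2}\sum_{i=1}^N\{(x_i-\alpha_0)^2-x_i\},$$
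in the sense that the Prokhorov distance tends to 0 for almost every sample. This density is bimodal when the dispersion statistic $\Delta_N$ is positive, and unimodal otherwise. It is never Gaussian.
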